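# Optimal Rates for Barycentric Interpolators in Continuous Space & Time Stochastic Control

Claude

*Autonomous unpublished manuscript*

**Abstract**

We approximate the value function (VF) of a controlled diffusion with $C^{1,1}$ data. The noise may be degenerate and may depend on both the state and the control, so the VF has kinks. We show that an inf-convolution of the VF is the least solution of a second Bellman inequality, whose discretization is a variable resolution scheme for the original problem. Value iteration on this inequality has uniform error $O(\delta)$ for every barycentric interpolator of resolution $\delta$. A spline interpolator gives the VF and a controller with error $O(\delta^2\ln^2\delta)$. Accuracy $\varepsilon$ in dimension $d$ then costs $\tilde O(\varepsilon^{-d/2})$ samples and $\tilde O(\varepsilon^{-d/2-9})$ operations. Every method needs $\Omega(\varepsilon^{-d/2})$ samples.

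## 1 INTRODUCTION

Munos and Moore [MM98] proved that reinforcement learning with a barycentric interpolator converges to the VF of a deterministic problem as the resolution $\delta$ tends to 0. They left three questions open: the rate of convergence, variable resolution, and the stochastic case. They also observed that samples spaced $\delta$ apart determine, by local regression, a model accurate to $O(\delta^2)$. This sets a target for all three questions. *Can a planner working on these $\delta^{-d}$ points deliver the accuracy $\delta^2$ that the samples contain?*

The usual schemes are far from it. The VF has kinks even when the data are smooth, and repeated interpolation acts as an extra noise that the maximization exploits at a kink.

In the deterministic case the classical order is $1/2$ [CDI84, AGL08]. For degenerate diffusions, the order is $1/2$ for finite differences along fixed directions [Kry05], and the bounds for general monotone and interpolation schemes are weaker [BJ07, DJ13]. Most of these results need only Lipschitz data. For deterministic problems, order 1 is known in $L^1$ under convexity assumptions [BC26], and order 2 is known when the VF itself is $C^{1,1}$ and short horizons are solved by an oracle [AGL23]. We know of no earlier uniform bound of order above 1 for a degenerate diffusion whose VF has kinks.

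We answer the question positively, up to logarithms, for general controlled diffusions. The main step is an exact reformulation, which remains convex under state-dependent noise and in which interpolation noise cannot be exploited. Compared with [MM98], we assume one more derivative of the data and we work without a boundary.

*Section 2* describes the interpolators. *Section 3* introduces the control problem and its reformulation. *Section 4* states the rates, *Section 5* gives the second-order algorithm, and *Section 6* contains the proofs.

## 2 BARYCENTRIC INTERPOLATORS AND SPLINES

Data, values and sets of points are 1-periodic in each coordinate of $\mathbb R^d$, and $\delta$ is small. Constants $C$ and $O(\cdot)$ do not depend on $\delta$, the state or the action. They may depend on $d$. The notation $\tilde O$ also hides powers of $\ln(1/\delta)$.

Let $\Sigma^\delta$ be a set of points, finite modulo 1. A **barycentric interpolator** is a map $I[w](x)=\sum_{\xi\in\Sigma^\delta} p(x|\xi)w(\xi)$ whose coefficients are measurable, nonnegative and of sum 1, with

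$$p(x|\xi)=0\ \text{ if } |x-\xi|>C\delta,\qquad \sum_\xi p(x|\xi)\,\xi=x+O(\delta^2).\tag{1}$$

This includes the discontinuous and the approximate interpolators of [MM98].

For the second-order result we use the **spline interpolator** [Sch46] on $\Sigma^\delta=\delta\mathbb Z^d$, where $1/\delta$ is an integer. There are $N=\delta^{-d}$ points modulo 1. Let $n=\lceil 20\ln(1/\delta)\rceil$, let $\beta$ be the $n$-fold convolution of the indicator of $[-\frac12,\frac12]$, and set

$$b(x)=\delta^{-d}\prod_i\beta(x_i/\delta),\qquad p(x|\xi)=\delta^d\,b(x-\xi),\qquad K=b*b .$$

These coefficients have barycenter exactly $x$ and variance $O(n\delta^2)$. Their support has diameter $O(n\delta)$. Their advantage is that interpolating twice is almost a convolution.

**Lemma 1** *Let $w$ be defined on $\Sigma^\delta$ and $g$ on $\mathbb R^d$, both bounded by $\delta^{-2}$. For $|\alpha|\le2$, the spline interpolator satisfies*

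$$I\big[\partial^\alpha I[w]\big]=\partial^\alpha(b*I[w])+O(\delta^3),\tag{2}$$

$$\partial^\alpha I[b*g]=\partial^\alpha(K*g)+O(\delta^3).\tag{3}$$

## 3 THE OPTIMAL CONTROL PROBLEM AND ITS GUIDE

Let $U$ be a finite set and $B$ a Brownian motion in $\mathbb R^d$. The state follows

$$dx=f(x,u)\,dt+\sigma(x,u)\,dB,\tag{4}$$

where the $d\times d$ matrix $\sigma$ may be singular or zero. Controls take values in $U$ and are adapted to $B$ and to independent random draws. The functional and the VF are

$$J(x;u(\cdot))=E\int_0^\infty\gamma^t r(x(t),u(t))\,dt,\qquad V(x)=\sup_{u(\cdot)}J(x;u(\cdot)).$$

**Hyp 1:** For every $u$, the $C^{1,1}$ norms of $f(\cdot,u)$ and $\sigma(\cdot,u)$ are at most $L$, and that of $r(\cdot,u)$ is at most $L_r$. Moreover $\ln(1/\gamma)\ge C_0(L+L^2)$, where $C_0$ depends only on $d$.

Some condition on $\gamma$ is needed even for $V$ to be Lipschitz. It disappears for a finite horizon (Remark 3). After rescaling time and $r$, we assume from now on that **$\gamma=1/e$ and the three norms are at most $\theta$**, a small constant depending on $d$.

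Let $\varphi(s)=\sqrt{1+|s|^2}-1$. Instead of $V$, we approximate

$$W(z)=\min_x\,[V(x)+\varphi(z-x)],\tag{5}$$

which satisfies $|W|\le\theta$. From values $w$ on $\Sigma^\delta$, we return to the state space by

$$V_w(x)=\max_{\xi\in\Sigma^\delta}\,[w(\xi)-\varphi(\xi-x)].\tag{6}$$

With a quadratic $\varphi$, this pair of transforms is familiar from [LL86] and from max-plus methods [FM00].

We regard $z$ as the position of a *guide*, an auxiliary state kept by the controller, in the spirit of [KS88]. The guide moves by $dz=v\,dt+\zeta\,dB$. An *action* is a triple $a=(u,v,\zeta)\in U\times\mathbb R^d\times\mathbb R^{d\times d}$ such that

$$|v|\le\kappa\,\omega,\qquad\text{where }\ \omega=\omega(a)=1+|\zeta|^2/2 .$$

Here $|\zeta|$ is the Frobenius norm, and $\kappa$ is a constant fixed in Lemma 2. Write $M[\zeta]=\operatorname{tr}(\zeta^TM\zeta)$. With $x=z-s$, define

$$\ell(z,s,a)=r(x,u)+\varphi(s)-D\varphi(s)\cdot(v-f(x,u))-\tfrac12D^2\varphi(s)[\zeta-\sigma(x,u)].\tag{7}$$

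The *reinforcement of the guide* is $\rho(z,a)=\min_s\ell(z,s,a)$.

For $s=z-x$, Itô's formula shows that $e^{-t}\varphi(s)$ has drift $e^{-t}(r-\ell)$. So for bounded actions and a stopping time $T$ of finite mean,

$$E\int_0^Te^{-t}r\,dt\ \ge\ E\Big[\int_0^Te^{-t}\rho(z(t),a(t))\,dt+e^{-T}\varphi(s(T))\Big]-\varphi(s(0)).\tag{8}$$

The real system thus collects whatever the guide collects, up to the initial penalty.

The generator $L_aF=v\cdot DF+\frac12D^2F[\zeta]$ has constant coefficients. The normalized *Bellman residual* of the guide is

$$H[F](z,a)=\frac{L_aF(z)-F(z)+\rho(z,a)}{\omega(a)},\tag{9}$$

which is affine in $F$. The next theorem says that nothing is lost by passing to the guide: $W$ is the least solution of $H\le0$, and it determines $V$.

**Theorem 1** *Assume Hyp 1.*

*(i) If every state is within $O(\delta)$ of $\Sigma^\delta$, then $\sup|V_w-V|\le\max_{\Sigma^\delta}|w-W|+O(\delta^2)$.*

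*(ii) For a constant action $a$, a time $T>0$ and $z(0)=z$,*

$$W(z)\ge E\Big[\int_0^Te^{-t}\rho(z(t),a)\,dt+e^{-T}W(z(T))\Big].$$

*(iii) Let $0<\varepsilon\le\theta/4$. If $F\le2\theta$ is a periodic $C^2$ function with $H[F](z,a)\le\varepsilon$ for all $z$ and $a$, then $W\le F+5\varepsilon$.*

**Remark 1** *A uniform grid for the guide is a variable resolution grid for the state. The point $\xi$ stands for the minimizer $x$ in (5), which solves $D\varphi(\xi-x)\in\partial V(x)$. A whole segment of guide positions is sent to a single point of a kink. Refinement at the kinks, which [MM02] obtains from splitting criteria, is automatic here.*

**Remark 2** *The choice of $\varphi$ is what makes the stochastic case possible. Near a kink, the guide needs arbitrarily large $\zeta$. With a quadratic penalty, the Hessian of $\ell$ in $s$ contains a term $\zeta\cdot D^2\sigma$, which then destroys convexity. The fourth derivative of our $\varphi$ adds convexity of order $|\zeta|^2$, which dominates this term. A fourth-order condition plays a related role in [FKM11].*

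## 4 THE RATES OF CONVERGENCE

Given a step $\tau\le1$, an action $a$ is held for the time $\tau_a=\tau/\omega(a)$. We write

$$P_ag(z)=E\,g\big(z+\tau_av+\zeta B(\tau_a)\big).\tag{10}$$

First we apply the updating rule of [MM98] to the guide, with $\tau=\delta$. Let $A^\delta$ be a finite set of actions which, for each $u$, is a $\delta^2$-net in the bounded coordinates $(\omega^{-1/2},\,v/\omega,\,\zeta/\sqrt\omega)$. The rule is

$$w(\xi)\leftarrow\max_{a\in A^\delta}\big[e^{-\tau_a}P_aI[w](\xi)+\tau_a\,\rho(\xi,a)\big]+O(\delta^2),\tag{11}$$

where the last term is an arbitrary error made at each update.

**Theorem 2** *Assume Hyp 1. Suppose that every point of $\Sigma^\delta$ is updated infinitely often by (11), with any interpolators satisfying (1), which may change between updates. Then the successive values $w_k$ satisfy*

$$\limsup_{k\to\infty}\ \sup_x|V_{w_k}(x)-V(x)|\le C\delta .$$

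This theorem concerns resolution rather than cost, since $A^\delta$ is large. Our main result doubles the order and also bounds the cost. Arithmetic operations, elementary functions and uniform or Gaussian draws count as one operation each.

**Theorem 3** *Assume Hyp 1. Suppose that $f$, $\sigma$ and $r$ are known only at the $N=\delta^{-d}$ grid points, with errors at most $\theta\delta^2$. The algorithm of Section 5 performs $\tilde O(|U|\,N\delta^{-18})$ operations on average. With probability at least $1-\delta$, it returns values $w$ and a controller such that, for every initial state $x$,*

$$|V_w(x)-V(x)|\le C\delta^2\ln^2\delta,\qquad J(x;\text{controller})\ge V(x)-C\delta^2\ln^2\delta .$$

*Accuracy $\varepsilon$ therefore needs $\tilde O(|U|\varepsilon^{-d/2})$ samples and $\tilde O(|U|\varepsilon^{-d/2-9})$ operations. Conversely, any algorithm that finds $V$ uniformly within $\varepsilon$ with probability $2/3$, on all problems satisfying Hyp 1, uses $\Omega(\varepsilon^{-d/2})$ samples on average on one of them.*

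A scheme of order $1/2$ needs $\varepsilon^{-2d}$ points, the fourth power of our number. The rate $N^{-2/d}$ is also the limit for merely representing a smooth VF as a maximum of $N$ paraboloids [GMQ11].

**Remark 3** *A problem with finite horizon $T$ and terminal reinforcement $R\in C^{1,1}$ reduces to Hyp 1 in dimension $d+1$, whatever $T$ and $L$ are. Add a clock $c$ whose speed is smooth, equals 1 on $[0,\frac12]$ and vanishes at $\frac34$. Take smooth bumps $\mu$ on $(0,\frac14)$ and $\nu$ on $(\frac14,\frac12)$, with $\int\mu^2=T$ and $\int\nu=1$. Use the data $\mu(c)^2f$, $\mu(c)\sigma$ and $\gamma^{-c}(\mu(c)^2r+\nu(c)R)$. For every $\gamma$, the value at $c=0$ is the finite horizon value, and the condition on $\gamma$ does not involve $L_r$.*

## 5 COMPUTATIONAL ISSUES

In (11), only one side of the Bellman equation is interpolated, so an error $\delta^2$ is made at every step. We now insert $I[w]$ on both sides and solve the resulting linear inequalities.

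This is the linear programming approach to dynamic programming [dFVR03]; see [KHJ17] for rates with polynomial bases. Our solver is the switching subgradient method [Pol67], with local updates as in [MA93]. Our controller comes from conditioning an occupation measure, an idea related to [Gyo86].

Here $I$ is the spline interpolator, $\varepsilon=n^2\delta^2$ and $\tau=\delta^8$. We replace $f$, $\sigma$ and $r$ by the spline interpolants of their samples.

The algorithm runs at most $\lceil\log_2N\rceil+1$ rounds. Let $S$ be the set of points not yet *settled*, initially all $N$ points. A round has three steps.

**Step 1: planning.** Let $\Pi$ be the projection on the box $[-\delta^{-2},2\theta]^N$, and let

$$\Lambda(w)=\sum_{\xi\in S}I[I[w]](\xi).$$

Let $\Gamma=C\delta^{-2}\ge1$ bound the Euclidean norm of $\nabla_wH[I[w]](\xi,a)$, and put $h=\varepsilon/(2\Gamma^2)$. Start from $w=0$, an empty list and a counter $k=0$. Repeat the following until $k\ge4N\delta^{-4}\Gamma^2/\varepsilon^2$.

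- If $H[I[w]](\xi,a)>\varepsilon$ for some grid point $\xi$ and action $a$, append $(\xi,a)$ to the list. Set $w\leftarrow\Pi\big(w-h\nabla_wH[I[w]](\xi,a)\big)$ and add 1 to $k$.
- Otherwise call $w$ *feasible*. Set $w\leftarrow\Pi(w-h\nabla\Lambda)$ and add $|S|$ to $k$.

For the feasible iterate $w^*$ with the least $\Lambda$, keep the numbers $\bar w(\xi)=I[I[w^*]](\xi)$, $\xi\in S$.

**Step 2: the policy.** Let $(\xi_i,a_i)_{i\le m}$ be the list. When the guide is at $z$, draw $i$ with probability proportional to $K(z-\xi_i)$, taken periodically, and hold $a_i$ for the time $\tau_{a_i}$. If all the weights vanish, use a fixed action $(u,0,0)$.

After each step, stop the guide with probability $\varepsilon\tau$. The real system receives the component $u$ of the current action, and any fixed control once the guide has stopped.

If the steps begin at times $t_j$ and the guide stops at time $T$, the *score* is

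$$\sum_j e^{-t_j}\,\tau_{a(t_j)}\,\rho\big(z(t_j),a(t_j)\big)-\theta e^{-T}.$$

Let $g(z)$ be the expected score from $z$.

**Step 3: testing.** For $\xi\in S$, let $Y_\xi$ be a point drawn from $p(\xi|\cdot)$, plus an independent noise of density $K$. By simulating the guide, compute an estimate $\hat\jmath(\xi)$ within $\varepsilon$ of

$$j(\xi)=E\,g(Y_\xi)=I[K*g](\xi).$$

If $\bar w(\xi)-\hat\jmath(\xi)\le15\varepsilon$, settle $\xi$, with output value $\hat\jmath(\xi)$ and with the current policy.

**The controller.** From a state $x$, choose the maximizer $\xi$ in (6) for the output values. Start the guide at $Y_\xi$ and follow the policy that settled $\xi$.

## 6 PROOF OF THE RATES OF CONVERGENCE

### 6.1 The reinforcement of the guide

**Lemma 2** *There are $\kappa,q_0>0$, depending only on $d$, such that the following holds for all small enough $\theta\le1/10$.*

*(a) The minimum defining $\rho$ is attained in a fixed ball, on which $\ell(z,\cdot,a)$ is $\omega/2$-strongly convex. The $C^{1,1}$ norm of $\rho(\cdot,a)$ is at most $C\omega$, and $\rho\le1-\omega/2$.*

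*(b) Let $|q|\le q_0$, and let $s=s(q)=q/\sqrt{1-|q|^2}$, so that $D\varphi(s)=q$. With $x=z-s$, for all $u$ and $\zeta$,*

$$\max_{|v|\le\kappa\omega}[v\cdot q+\rho(z,a)]=r(x,u)+q\cdot f(x,u)+\varphi(s)-\tfrac12D^2\varphi(s)[\zeta-\sigma(x,u)],\tag{12}$$

*and a maximizer is explicit.*

*(c) If $|q|>q_0$, the action $a=(u,q_0q/|q|,0)$ satisfies $v\cdot q+\rho(z,a)\ge4\theta$.*

*Proof.* Put $\langle s\rangle=\sqrt{1+|s|^2}$. Then $D^2\varphi=\mathrm{Id}/\langle s\rangle-ss^T/\langle s\rangle^3$ has its eigenvalues in $[\langle s\rangle^{-3},1]$, and every derivative of $\varphi$ of positive order is bounded. Write

$$\ell=\ell_0(s)-D\varphi(s)\cdot v+\ell_1(z,s),\qquad \ell_0=\varphi-\tfrac12D^2\varphi[\zeta].$$

The remainder $\ell_1$ is affine in $\zeta$, and its $C^{1,1}$ norm in $(z,s)$ is at most $C\theta\omega$.

(a) A direct computation gives

$$\ell_0(s)-\ell_0(0)=\varphi(s)+\frac{|\zeta|^2}2\Big(1-\frac1{\langle s\rangle}\Big)+\frac{|\zeta^Ts|^2}{2\langle s\rangle^3}\ \ge\ \omega\Big(1-\frac1{\langle s\rangle}\Big).$$

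In particular $D\ell_0(0)=0$ and $D^2\ell_0(0)=\omega\,\mathrm{Id}+\zeta\zeta^T$. Since $|D^3\ell_0|\le C\omega$, there is $s_0=s_0(d)$ such that $D^2\ell_0\ge\frac34\omega\,\mathrm{Id}$ for $|s|\le s_0$.

The $C^{1,1}$ norm of $\ell-\ell_0$ is at most $C(\kappa+\theta)\omega$. We fix $\kappa$ small and require $\theta\le\kappa$. Then $\ell$ is $\omega/2$-strongly convex for $|s|\le s_0$, and it exceeds $\ell(z,0,a)$ for $|s|\ge s_0/2$. So **any critical point in the ball $|s|\le s_0$ is the unique global minimizer** $s^*(z)$.

As $D_s\ell$ is $C\omega$-Lipschitz in $z$, the minimizer is $C$-Lipschitz. Hence $D\rho=D_z\ell(z,s^*(z),a)$ is $C\omega$-Lipschitz, and clearly $|\rho|+|D\rho|\le C\omega$. Finally,

$$\rho\le\ell(z,0,a)=r-\tfrac12|\zeta-\sigma|^2\le\theta+\theta^2/2-|\zeta|^2/4\le1-\omega/2 .$$

(b) The right side of (12) equals $v\cdot q+\ell(z,s,a)$ for every $v$, so it bounds the left side. Now take

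$$v=D^2\varphi(s)^{-1}D_s(\ell_0+\ell_1)(z,s).$$

If $q_0\le\kappa$ and $\theta$ are small enough, then $|s|\le s_0$ and $|v|\le C(q_0+\theta)\omega\le\kappa\omega$. For this $v$ the point $s$ is critical. Therefore $\rho=\ell(z,s,a)$, and equality holds.

(c) We have $\varphi\ge|D\varphi|^2/2$, and $|\ell_1|\le3\theta$ when $\zeta=0$. So $\rho\ge-q_0^2/2-3\theta$. It follows that $v\cdot q+\rho\ge q_0^2/2-3\theta$, which is at least $4\theta$ for small $\theta$. ∎

By (a) and Taylor's formula, a constant action gives $e^{-t}E\rho(z(t),a)=\rho(z,a)+O(\omega^2t)$ for $t\le\tau_a$. Hence

$$E\int_0^{\tau_a}e^{-t}\rho(z(t),a)\,dt=\tau_a\,\rho(z,a)+O(\tau^2).\tag{13}$$

### 6.2 Proof of theorem 1

**(i)** Fix a control, and let $x^\pm(t)$ start from $x\pm y$. For small $\theta$, Itô's formula and Gronwall's lemma give

$$E|x^\pm(t)-x(t)|^4\le e^{t/2}|y|^4,\qquad E|x^+(t)+x^-(t)-2x(t)|^2\le Ce^{t}|y|^4 .$$

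So the first and second differences of $J(\cdot;u(\cdot))$ are bounded by $C\theta|y|$ and $C\theta|y|^2$. Taking the supremum, $V$ is $C\theta$-Lipschitz and semiconvex. For each $x$ there is thus $q$, with $|q|\le C\theta$, such that

$$V(x')\ge V(x)+q\cdot(x'-x)-C\theta|x'-x|^2\qquad\text{for all }x'.$$

Choose $\xi$ within $O(\delta)$ of $x+s(q)$, so that $D\varphi(\xi-x)=q+O(\delta)$. The minimizer $x'$ in the definition of $W(\xi)$ has $\varphi(\xi-x')\le2\theta$. Thus $\xi-x$ and $\xi-x'$ lie in the unit ball, where $D^2\varphi\ge\frac13\mathrm{Id}$. Therefore

$$W(\xi)\ge V(x)+\varphi(\xi-x)-C\delta|x'-x|+\tfrac1{12}|x'-x|^2\ge V(x)+\varphi(\xi-x)-C\delta^2 .$$

So $V_W\ge V-C\delta^2$, while $V_W\le V$ by (5). Since $|V_w-V_W|\le\max|w-W|$, (i) follows.

**(ii)** Start the system at the minimizer $x$ in (5). The dynamic programming principle [FS93] gives

$$V(x)\ge E\Big[\int_0^Te^{-t}r\,dt+e^{-T}V(x(T))\Big].$$

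Insert (8) and the inequality $V(x(T))+\varphi(s(T))\ge W(z(T))$.

**(iii)** Let $\tilde F=(1-4\varepsilon)F+4\varepsilon$, so that $\tilde F\le3\theta$. By Lemma 2(a),

$$H[\tilde F]=(1-4\varepsilon)H[F]+4\varepsilon(\rho-1)/\omega\le-\varepsilon .$$

By Lemma 2(c), $q=D\tilde F(z)$ then satisfies $|q|\le q_0$ everywhere. Put

$$s=s(q),\qquad X(z)=z-s,\qquad Q=D^2\tilde F(z),\qquad M=D^2\varphi(s).$$

By (12), with the data evaluated at $(X(z),u)$, we have for all $u$ and $\zeta$

$$\tfrac12Q[\zeta]-\tfrac12M[\zeta-\sigma]+q\cdot f+r+\varphi(s)-\tilde F(z)\le-\varepsilon\omega.\tag{14}$$

Letting $\zeta$ tend to infinity along rays gives $Q\le M-\varepsilon\,\mathrm{Id}$. So $DX=M^{-1}(M-Q)$ is invertible. Since $X(z)-z$ is bounded, $X$ is proper, and by Hadamard's theorem it is a $C^1$ diffeomorphism of $\mathbb R^d$.

Define a periodic function $\Psi$ by $\Psi(X(z))=\tilde F(z)-\varphi(z-X(z))$. Differentiating gives $D\Psi(X(z))=D\tilde F(z)$. Hence $\Psi$ is $C^2$, and $D^2\Psi=Q(M-Q)^{-1}M$.

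Choose $\zeta=(M-Q)^{-1}M\sigma$. Then $M(\zeta-\sigma)=Q\zeta$, so

$$Q[\zeta]-M[\zeta-\sigma]=\operatorname{tr}(\sigma^TQ\zeta)=D^2\Psi[\sigma].$$

Now (14) yields, at every state and for every control,

$$\tfrac12D^2\Psi[\sigma]+f\cdot D\Psi+r-\Psi\le0 .$$

Itô's formula gives $V\le\Psi$, whence $W(z)\le V(X(z))+\varphi(s)\le\tilde F(z)$. Therefore

$$F\ge W-\frac{4\varepsilon(1-W)}{1-4\varepsilon}\ge W-5\varepsilon.\qquad∎$$

### 6.3 Proof of theorem 2

Put $m_a=1-e^{-\tau_a}$, and define

$$\mathcal Tg=\max_{a\in A^\delta}\,[m_a\,\rho(\cdot,a)+e^{-\tau_a}P_ag].$$

Rule (11) reads $w(\xi)\leftarrow\mathcal TI[w](\xi)+O(\delta^2)$. The operator $\mathcal T$ is monotone, and it is a contraction because $A^\delta$ is finite. Let $Z$ be its fixed point among continuous periodic functions on $\mathbb R^d$. We have $-C\le Z\le1$, since $A^\delta$ contains an action with $\omega\le2$.

**Regularity.** Consider an optimal strategy for $Z(z)$, with actions $a_j$ taken at times $t_j$. Since $\sum_je^{-t_j}m_{a_j}=1$ and $\omega\le2(1-\rho)$,

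$$E\sum_je^{-t_j}m_{a_j}\,\omega(a_j)\le2(1-Z(z))\le C .$$

Using the same actions from $z+y$ translates the path by $y$. By Lemma 2(a),

$$Z(z+y)\ge Z(z)+q\cdot y-C|y|^2\quad\text{for some } |q|\le C .$$

Directly from (5), $W(z+y)\le W(z)+q'\cdot y+|y|^2/2$ for some $|q'|\le1$. With (1), these two bounds give

$$I[Z]\ge Z-C\delta^2,\qquad I[W]\le W+C\delta^2 .$$

Moreover, Theorem 1(ii) and (13) give $\mathcal TW\le W+C\delta^2$.

**Barriers.** Write $g^c=(1-c)g+c$. Since $m_a(1-\rho)\ge\delta/4$, we have for $0<c<1$

$$\mathcal T(g^c)\le(\mathcal Tg)^c-c\delta/4,\qquad \mathcal T(g^{-c})\ge(\mathcal Tg)^{-c}+c\delta/4 .$$

Take $c=C\delta$, with $C$ large enough to absorb all the errors $O(\delta^2)$. Then an update cannot raise $W^c$, and it cannot lower $Z^{-c}$.

Hence $\max(w-W^c)^+$ and $\max(Z^{-c}-w)^+$ never increase. They contract by a fixed factor each time all points have been updated. Also $\mathcal T(W^c)\le W^c$, so $Z\le W+C\delta$. By Theorem 1(i), it only remains to prove that $W\le Z+C\delta$.

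**A smoothing kernel.** We smooth $Z$, as in [Kry00]. We choose a kernel that turns the discrete inequality into the continuous one without a Taylor expansion of $Z$.

Let $\psi$ be an even Schwartz probability density whose Fourier transform is supported in the unit ball. Let $G_1$ be its convolution with the density proportional to $(1+|y|)^{-d-3}$. For every $k$ we have $|\partial^\alpha\psi(y)|\le C_k2^{|\alpha|}(1+|y|)^{-k}$, so $|\partial^\alpha G_1|\le C2^{|\alpha|}G_1$ for all $\alpha$.

Let $G(y)=R^{-d}G_1(y/R)$ with $R\le1$. Fix $a\in A^\delta$ and put $\mathcal L=\tau_a(L_a-1)$. The coefficients of $\mathcal L$ are $O(\delta)$, so

$$|\mathcal L^jG|\le C\,(C\delta/R^2)^j\,G\qquad\text{for all }j .$$

Take for $R^2$ a large constant multiple of $\delta$. Then the power series

$$G_a=\frac{\mathcal L}{e^{\mathcal L}-1}\,G$$

converges, and $G/2\le G_a\le2G$. From its Fourier transform at 0, $G_a$ has mass $1+O(\delta)$ and first moment $O(\delta)$. Its second moment is $O(\delta)$.

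The Fourier multiplier of $e^{-\tau_a}P_a$ is the exponential of the symbol of $\mathcal L$. So $F=G*Z$ satisfies

$$\mathcal LF=G_a*(e^{-\tau_a}P_aZ-Z)\le-m_a\,G_a*\rho(\cdot,a)=-\tau_a\,\rho(\cdot,a)+O(\delta^2).$$

Thus $H[F](\cdot,a)\le C\delta$ for $a\in A^\delta$.

In the coordinates of the net, $\rho/\omega$ is $C$-Lipschitz by (7) and Lemma 2(a). Also $\|F\|_{C^2}\le C/\delta$. The bound $H[F]\le C\delta$ therefore extends to all actions. As $F\le\theta+C\delta\le2\theta$, Theorem 1(iii) gives $W\le G*Z+C\delta$.

**Removing the smoothing.** The function $\Delta=W-Z+C\delta$ is nonnegative and semiconcave. Since $G*W\le W+C\delta$, we have $G*\Delta\le C\delta$. Semiconcavity gives

$$\Delta(z)\le\Delta(z)+\Delta(z+2y)\le2\Delta(z+y)+C|y|^2 .$$

Integrating against $G(y)$ gives $\Delta\le C\delta$. ∎

### 6.4 Proof of lemma 1

We claim that, for $|\alpha|\le2$,

$$\Big|\sum_\xi p(y|\xi)\,\partial^\alpha b(z-\xi)-\partial^\alpha K(z-y)\Big|\le C\delta^{-d-2}(2/\pi)^n.\tag{15}$$

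Both terms are products over the coordinates, with factors bounded uniformly in $n$ when $\delta=1$. By scaling, it is enough to treat $d=\delta=1$.

By Poisson's formula, the difference is the sum, over integers $k\ne0$, of the Fourier transform of $\beta(y-\cdot)\beta^{(\alpha)}(z-\cdot)$ at $2\pi k$. With $\chi(t)=\sin(t/2)/(t/2)$, the $k$-th term is bounded by

$$\int|t|^\alpha\,|\chi(t)\chi(2\pi k-t)|^n\,dt\le\Big(\frac2{\pi|k|}\Big)^{n-4}\int|t|^\alpha\chi(t)^4\,dt ,$$

because one of $|t|$ and $|2\pi k-t|$ is at least $\pi|k|$. The last integral is finite, and summing over $k$ proves (15).

Both terms in (15) vanish when $|z-y|_\infty\ge n\delta$, and $(2/\pi)^n\le\delta^9$. Summing (15) against $\delta^dw(z)$ over grid points $z$, and using that $b$ is even, gives (2). Integrating it against $g(y)$ gives (3). In both cases the error is $O(n^d\delta^5)$. ∎

### 6.5 Proof of theorem 3

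Note throughout that $n\delta^2=o(\varepsilon)$.

**The model.** The first and second derivatives of a spline interpolant are averages of divided differences of its coefficients. So the interpolated data have $C^{1,1}$ norms at most $C\theta$. Starting from a smaller $\theta$, we may assume that these norms are at most $\theta$.

By the barycentric property, the interpolated data are within $O(n\delta^2)$ of the true ones. By Gronwall's lemma, $J$ changes by $O(n\delta^2)$ for every control. Once started, our controller reads only $B$ and its own draws, so it produces the same control in both systems. We may therefore take the model to be the problem.

**Feasible iterates are upper bounds.** Let $w$ be feasible. Average the inequalities $H[I[w]](\xi,a)\le\varepsilon$ with the weights $p(z|\xi)$. The barycentric property cancels the first-order term of $\rho$, so

$$I[\rho(\cdot,a)]=\rho(\cdot,a)+O(\omega n\delta^2).$$

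With (2), this gives $H[b*I[w]](z,a)\le2\varepsilon$ for all $z$ and $a$. Theorem 1(iii) and (2) then yield

$$I[I[w]]\ge W-11\varepsilon.\tag{16}$$

**Scores are lower bounds.** The number of steps of the guide is geometric, with mean $1/(\varepsilon\tau)$, and each step adds $O(\tau)$ to the score. So $|g|\le C/\varepsilon\le\delta^{-2}$, and the score has second moment $O(\varepsilon^{-2})$.

Apply (8) up to the stopping of the guide, and use $\varphi\ge0$. Afterwards, use $r\ge-\theta$. The errors in (13) add up to $O(\tau/\varepsilon)=o(\varepsilon)$. For a system started at $x$ and a guide started at $z$, we get

$$J\ge g(z)-\varphi(z-x)-o(\varepsilon).\tag{17}$$

As $J\le V(x)$ for every $x$, it follows that $g\le W+o(\varepsilon)\le2\theta$.

The point $Y_\xi$ has mean $\xi$ and variance $O(n\delta^2)$, and $D^2\varphi\le\mathrm{Id}$. So, for a guide started at $Y_\xi$,

$$J\ge j(\xi)-\varphi(\xi-x)-o(\varepsilon),\qquad\text{and hence}\qquad j(\xi)\le W(\xi)+o(\varepsilon).\tag{18}$$

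**The policy satisfies its own list on average.** Conditioning on the first step gives

$$E_a\big[\tau_a\rho(z,a)+e^{-\tau_a}P_ag(z)-g(z)\big]=\varepsilon\tau\,E_a\big[e^{-\tau_a}(P_ag(z)+\theta)\big]\le3\theta\varepsilon\tau ,$$

where $E_a$ averages over the action drawn at $z$. Multiply by $\sum_iK(z-\xi_i)$ and integrate over a period. Each $P_a$ commutes with convolutions, so $F=K*g$ satisfies

$$\sum_{i\le m}\big[\tau_{a_i}\,K*\rho(\cdot,a_i)+e^{-\tau_{a_i}}P_{a_i}F-F\big](\xi_i)\le3\theta\varepsilon\tau\,m.\tag{19}$$

Since $K$ is even, $K*\rho=\rho+O(\omega n\delta^2)$. Also $\|F\|_{C^4}\le C\delta^{-6}$, so

$$e^{-\tau_a}P_aF-F=\tau_a(L_aF-F)+O(\tau^2\delta^{-6}).$$

Dividing (19) by $\tau=\delta^8$ gives

$$\sum_{i\le m}H[F](\xi_i,a_i)\le(3\theta\varepsilon+o(\varepsilon))\,m .$$

Let $w'$ be the restriction of $b*g$ to the grid. It lies in the box of Step 1. By (3) and $\theta\le1/10$,

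$$\sum_{i\le m}H[I[w']](\xi_i,a_i)\le\frac{\varepsilon m}3,\qquad \Lambda(w')=\sum_{\xi\in S}j(\xi)+O(\delta^3|S|).\tag{20}$$

**The two bounds meet.** The matrix $p(\xi|\xi')$ is symmetric and stochastic. So $\nabla\Lambda$ has entries in $[0,1]$ with sum $|S|$, and $|\nabla\Lambda|^2\le|S|$.

A projected step from $w$ to $w^+$ along the gradient of an affine function $\Phi$ satisfies

$$|w^+-w'|^2\le|w-w'|^2-2h\,(\Phi(w)-\Phi(w'))+h^2|\nabla\Phi|^2 .$$

Sum this over the iterations of Step 1, and let $k$ be the final counter. We obtain

$$\sum\big(\Phi(w)-\Phi(w')\big)\le\frac{N\delta^{-4}}{2h}+\frac{h\Gamma^2k}2\le\frac{\varepsilon k}2 .$$

By (20), the $m$ iterations of the first kind contribute at least $2\varepsilon m/3$ to the left side. So $m<k$, and there are $(k-m)/|S|\ge1$ feasible iterates. Together they contribute at most $\varepsilon(k-m)/2$. Hence $\Lambda(w^*)\le\Lambda(w')+\varepsilon|S|/2$, and by (20) the mean of $\bar w-j$ over $S$ is at most $\varepsilon$.

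By (16) and (18), $\bar w-j\ge-12\varepsilon$ at every point of $S$. Markov's inequality then gives $\bar w-j\le14\varepsilon$ on at least half of $S$. If the estimates of Step 3 are accurate, these points are settled. So all points are settled within the allotted rounds.

At a settled point, (16) and (18) give

$$W-27\varepsilon\le\bar w-16\varepsilon\le j\le W+\varepsilon .$$

The output values are therefore within $28\varepsilon$ of $W$, and Theorem 1(i) gives $\sup|V_w-V|=O(\varepsilon)$. By (18), the controller earns at least $V_w(x)-2\varepsilon$.

**Cost.** A violated inequality at $\xi$ is found without enumerating the actions.

- If $|DI[w](\xi)|>q_0$, Lemma 2(c) supplies one, because $I[w]\le2\theta$.
- Otherwise, by (12), we must decide for each $u$ whether a quadratic polynomial in $\zeta$ takes a positive value, and if so where. This is linear algebra in fixed dimension. Lemma 2(b) then supplies $v$.

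We maintain the set of violated points, and after each iteration we retest only those near a modified coordinate. Each unit of the counter thus costs $\tilde O(|U|)$ operations, and Step 1 costs $\tilde O(|U|N\delta^{-12})$.

In Step 3, a run has $O(\delta^{-10})$ steps on average. A step costs $\tilde O(1)$ operations. Indeed, we can draw a nearby grid point, weighted by $K$ and by its number of entries in the list, and then one of these entries uniformly. By Lemma 2(a), projected gradient descent computes $\rho$ within $\omega\delta^8$ in $O(\ln(1/\delta))$ iterations.

The score has variance $O(\varepsilon^{-2})$. So a median of means over $\tilde O(\varepsilon^{-4})$ runs per point makes all the estimates, in all rounds, accurate with probability at least $1-\delta$. Step 3 therefore costs $\tilde O(N\delta^{-18})$, and there are $O(\ln N)$ rounds.

**The lower bound.** Take $f=\sigma=0$ and $r$ independent of $u$, so that $V=r$. The unit cube contains $\Omega(\varepsilon^{-d/2})$ disjoint cells, each of which supports a bump of height $3\varepsilon$ and of $C^{1,1}$ norm at most $\theta$. When $r=0$, the algorithm must sample each cell with probability at least $1/3$. Otherwise it would fail with probability greater than $1/3$ on the bump of that cell. ∎

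## FUTURE WORK

The sample exponent $d/2$ is exact, but the exponent of the running time is only located between $d/2$ and $d/2+9$. The algorithm of Section 5 is not practical as it stands, and a multigrid solver for the same inequalities might make it so. Our controller reads the driving noise, and a state feedback with the same guarantee would be preferable. Exit-time problems, where the boundary can destroy the semiconvexity of the VF, are not covered here.
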